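# Accelerating Federated Expectation Propagation through Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to logarithmic factors, how many communication rounds are needed to compute the expectation propagation (EP) approximation of a posterior whose factors are held by different agents. For smooth log-concave factors with condition number $\kappa$, we design an algorithm that reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log^2(2\kappa)\log(\kappa/\varepsilon))$ rounds. The bound holds for full, block-diagonal and diagonal covariances, with no further dependence on the dimension or the number of agents. As in Fed-PLT, the agents run a fixed number of warm-started local epochs per round, and convergence is still exact. We also prove that, in high dimension, every protocol needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds, even with unlimited local computation and messages of any polynomial size.

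**Index terms:** federated learning, expectation propagation, local training, acceleration, communication complexity

## I. Introduction

Expectation propagation [2] is a standard method for approximate Bayesian inference. It fits a Gaussian to a posterior by matching moments with one likelihood factor at a time. Since each factor can stay with the agent that owns the data, EP is a natural basis for distributed and federated Bayesian learning [3]–[5].

Two challenges arise. The first is *convergence*. EP can be unstable even for log-concave factors, and its convergent double-loop variants are slow. Dehaene and Barthelmé [6] ask for a method that is both fast and always convergent.

The second is *communication*. A posterior mode can be found in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds by accelerated gradient descent [12]. It is not clear that the EP approximation can be found at a similar cost. Its free energy is a difference of convex functions of the moments, and even the gradient of that energy requires each agent to solve an inverse problem.

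Our starting point is Fed-PLT, due to Bastianello, Liu and Johansson [1]. They take a fast method with exact local updates as a template. They then replace each update by a fixed number of local epochs, *initialized at the previous local state*. The local error is thus driven by the motion of the outer iterates, and a small-gain argument shows that both vanish. We use this principle to settle the round complexity of EP, a problem not considered in [1]. Our contributions are as follows.

1. We design an accelerated template for the EP free energy. This energy is convex along geodesics of the positive definite cone. We show that ordinary momentum, restricted to a trust region in operator norm, accelerates it with no dependence on the dimension.
2. We implement the template with warm-started local training. The algorithm converges globally in $\tilde O(\sqrt\kappa\log(1/\varepsilon))$ rounds. The number of moment evaluations per round depends on neither the accuracy nor the dimension.
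3. We prove an information-theoretic lower bound that matches this rate up to a factor $\log^2\kappa$.

### A. Related works

The fixed points of EP are stationary points of a free energy [2]. Double-loop methods [8]–[10] decrease this energy by solving an inner problem at every step. Stochastic variants [4], [11] truncate the inner loop. The analysis in [6] is local and concerns the large-data limit. Table I compares these results with ours.

**Table I. Guarantees for computing an EP fixed point.**

| Method | Inner problem | Guarantee | Global bound on rounds |
|---|---|---|---|
| EP [2], [6] | one step | local, large-data limit | none |
| Double loop [8]–[10] | solved to convergence | stationary point | none |
| This work | fixed length, warm-started | global, linear | $\tilde O(\sqrt\kappa\log(1/\varepsilon))$ |

We turn now to geodesically convex optimization. The accelerated rates of [16]–[18] depend on the Riemannian condition number, and also on the diameter of the domain or a burn-in phase. In general some such loss is unavoidable [19]. In the affine-invariant metric, our estimates give a condition number of order $\kappa^2$ and a diameter of order $\sqrt n\log\kappa$, so those results do not yield our bound. We borrow from them the idea of following the optimum through the logarithm map. Operator-norm trust regions were used for operator scaling in [20].

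Our convexity proof uses the $L^2$ method of the (B)-theorem [21], whose recent extensions include [25]. It also uses moment-map Stein kernels [22], [23], which were applied to variances of quadratic forms in [24].

Finally, the $\sqrt\kappa$ lower bounds for distributed optimization in [13], [14] restrict the operations of the algorithm. Their hard instances are quadratic, so they can be solved in one round with matrix-sized messages. We combine their chain construction with pointer chasing [15] and with a large family of almost orthogonal vectors, as in [26].

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, also on vector–matrix pairs, and $\langle\cdot,\cdot\rangle$ for its inner product. The entropy of a density is $\mathrm H(p)$. Fix any partition of the $n$ coordinates into blocks. Then $\mathcal S$ denotes the symmetric block-diagonal matrices, and $C(p)\in\mathcal S$ the block-diagonal part of $\operatorname{Cov}(p)$. The map $\operatorname{clip}_{[s,t]}$ clips the eigenvalues of a symmetric matrix. It is the Frobenius projection onto $\{sI\preceq Q\preceq tI\}$.

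## II. Preliminaries

### A. Log-concave measures

Let $p\propto e^{-V}$ be a density on $\mathbb R^n$. We use three known results.

**Lemma 1** (Brascamp–Lieb [27] and Cramér–Rao). *If $0\prec P_1\preceq\nabla^2V\preceq P_2$, then $P_2^{-1}\preceq\operatorname{Cov}(p)\preceq P_1^{-1}$.*

If $P_1,P_2\in\mathcal S$, the same bounds hold for $C(p)$.

**Lemma 2** (Stein kernel [22, Corollary 2.4]). *If $p$ is centered and $\nabla^2V\succeq I$, there is a symmetric matrix field $0\preceq\tau(\xi)\preceq I$ such that $\mathbb E[\xi^\top F]=\mathbb E\operatorname{tr}(\tau\,DF)$ for smooth vector fields with $F,DF\in L^2(p)$. In particular, $\mathbb E\tau=\operatorname{Cov}(p)$.*

**Lemma 3** (Bochner formula, see [21]). *Let $V$ be smooth, $M\succ0$, and $\mathcal Lu=\operatorname{tr}(M\nabla^2u)-\nabla V^\top M\nabla u$. For $u\in C_c^\infty$ and $F=M\nabla u$,*
$$\mathbb E(\mathcal Lu)^2=\mathbb E\operatorname{tr}\big((M\nabla^2u)^2\big)+\mathbb E[F^\top\nabla^2V\,F].$$
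*The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(p)$.*

### B. Geodesics

Let $w=(m,\Sigma)$ and $w'=(m',\Sigma')$, with $\Sigma,\Sigma'\in\mathcal S$ positive definite. The *geodesic* between them is
$$m_t=(1-t)m+tm',\qquad \Sigma_t=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^t\,\Sigma^{1/2}.$$
It satisfies $\ddot\Sigma_t=\dot\Sigma_t\Sigma_t^{-1}\dot\Sigma_t$, and $\log\det\Sigma_t$ is affine in $t$. Bounds $\alpha I\preceq\Sigma_t\preceq\beta I$ that hold at both ends hold along the whole path [28].

Set $U=\Sigma'-\Sigma$. The initial velocity of the geodesic is $w'-w-R(w,w')$, where
$$R(w,w')=\int_0^1 t\,U(\Sigma+tU)^{-1}U\,dt. \tag{1}$$
Here $R$ is identified with the pair $(0,R)$. The formula follows from $u-\log(1+u)=\int_0^1 tu^2/(1+tu)\,dt$.

## III. Problem Formulation

### A. Problem

A coordinator and $N$ agents seek a Gaussian approximation of
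$$\pi(\xi)\propto\exp\Big(-\tfrac12|\xi|^2-\sum_{i=1}^N f_i(\xi)\Big),\qquad \xi\in\mathbb R^n,$$
where only agent $i$ knows $f_i$. Any Gaussian prior with covariance in $\mathcal S$ reduces to this one by an affine change of variables.

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and we set $\kappa=1+NL$. The scale $\rho\ge\kappa\sqrt n$ satisfies $\sum_i|\nabla f_i(0)|\le\rho$.

**Definition 1** (EP fixed point). Let $q=\mathcal N(m,\Sigma)$ with $\Sigma\in\mathcal S$. The pair $(m,\Sigma)$ is an *EP fixed point* if there are Gaussian densities $c_i$ with covariances in $\mathcal S$, called cavities, such that:

1. each tilted density $p_i\propto c_ie^{-f_i}$ has mean $m$ and $C(p_i)=\Sigma$;
2. $q\propto e^{-|\xi|^2/2}\prod_i(q/c_i)$.

Proposition 2 below shows that there is exactly one fixed point $w^*=(m^*,\Sigma^*)$. For $\varepsilon\in(0,1/2]$, we call $w$ an *$\varepsilon$-solution* if $|w-w^*|\le\varepsilon\rho$.

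### B. Design objectives

In one *round*, the coordinator broadcasts a message, and then every agent computes locally and replies. As usual for EP, an agent can evaluate the moments of its tilted density for a given cavity. We aim for:

1. *Exactness:* global convergence to $w^*$.
2. *Few rounds:* about as many as are needed to find the mode of $\pi$.
3. *Fixed local training:* a number of moment evaluations per round that is independent of $\varepsilon$ and $n$.

## IV. Algorithm Design

### A. Algorithm derivation

We divide half of the prior among the agents. Let $\delta=1/(2N)$ and $\tilde f_i=f_i+\frac\delta2|\xi|^2$. Define
$$\mathcal W=\{(m,\Sigma)\in\mathbb R^n\times\mathcal S:\ \tfrac1{2\kappa}I\preceq\Sigma\preceq3I\},\qquad \mathcal Q=\{Q\in\mathcal S:\ 0\preceq Q\preceq2\kappa I\}.$$
For $w=(m,\Sigma)\in\mathcal W$, the local costs and the free energy are
$$\Phi_i(w)=\min\{\mathbb E_p\tilde f_i-\mathrm H(p):\ \mathbb E_p\xi=m,\ C(p)\preceq\Sigma\}, \tag{2}$$
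$$G(w)=\sum_i\Phi_i(w)+\tfrac14(|m|^2+\operatorname{tr}\Sigma)+\tfrac{N-1}2\log\det\Sigma.$$
This is the EP free energy with the covariance constraints relaxed to inequalities. We parametrize the tilted densities by
$$p_i^{m,b,Q}(\xi)\propto\exp\big(-\tilde f_i(\xi)+b^\top(\xi-m)-\tfrac12(\xi-m)^\top Q(\xi-m)\big).$$

**Lemma 4** (Exact local update). *For each $w\in\mathcal W$ there is a unique pair $(b,Q)=(b_i(w),Q_i(w))$ in $\mathbb R^n\times\mathcal Q$ such that $p=p_i^{m,b,Q}$ satisfies*
$$\mathbb E_p\xi=m,\qquad C(p)\preceq\Sigma,\qquad Q(\Sigma-C(p))=0. \tag{3}$$
*This density attains (2), and $0\preceq\Sigma^{-1}-Q_i(w)\preceq(L+\delta)I$.*

*Proof.* See Appendix A-B.

**Proposition 1** (Geometry of the free energy). *The function $G$ is convex along geodesics in $\mathcal W$, with gradient*
$$\nabla G(w)=\Big(\tfrac m2+\sum_ib_i(w),\ \ \tfrac14I+\tfrac{N-1}2\Sigma^{-1}-\tfrac12\sum_iQ_i(w)\Big). \tag{4}$$
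*For $w,w'\in\mathcal W$, with $U=\Sigma'-\Sigma$ and $R=R(w,w')$,*
$$G(w')\ge G(w)+\langle\nabla G(w),w'-w-R\rangle+\tfrac14\big(|m'-m|^2+\operatorname{tr}R\big), \tag{5}$$
$$\begin{aligned}G(w')\le{}&G(w)+\langle\nabla G(w),w'-w\rangle+\tfrac\kappa2\big(|m'-m|^2+\operatorname{tr}(U\Sigma^{-1}U)\big)\\&+\tfrac14\max_{0\le t\le1}\operatorname{tr}\big(((\Sigma+tU)^{-1}U)^2\big).\end{aligned} \tag{6}$$
*Moreover, replacing $\Sigma$ by $\operatorname{clip}_{[1/\kappa,2]}\Sigma$ does not increase $G$.*

*Proof.* See Appendix A-C.

**Proposition 2** (Well-posedness). *There is exactly one EP fixed point $w^*$, and it minimizes $G$. It satisfies $\kappa^{-1}I\preceq\Sigma^*\preceq I$, and $m^*$ is within $\kappa\sqrt n$ of the mode of $\pi$. With $\operatorname{gap}(w)=G(w)-G(w^*)$,*
$$|w-w^*|\le5\sqrt{\operatorname{gap}(w)}\qquad\text{for all }w\in\mathcal W. \tag{7}$$

*Proof.* See Appendix A-D.

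Uniqueness for log-concave factors was conjectured in [7]. We use it only to define the target of the computation.

The template in [1] is the Peaceman–Rachford splitting, whose contraction relies on convexity along straight lines. That property is not available here. We instead use a three-sequence form of accelerated gradient descent [12], [29], restarted in stages.

Each stage has an *anchor* $a=(m_a,\Sigma_a)$, which defines a norm, a seminorm and a trust region:
$$\|(v,U)\|_a^2=|v|^2+\operatorname{tr}(U\Sigma_a^{-1}U),\qquad [(v,U)]_a=\|\Sigma_a^{-1/2}U\Sigma_a^{-1/2}\|_{\rm op},$$
$$\mathcal K_a=\{w\in\mathbb R^n\times\mathcal S:\ [w-a]_a\le r\}.$$
The parameters are
$$D=\log(2\kappa),\quad r=\frac1{2500D},\quad \lambda=\frac r{4D},\quad \theta=\frac1{10\sqrt\kappa},\quad K=\lceil1/\theta\rceil.$$

### B. Local training

The gradient (4) requires each agent to solve (3), which has no closed form. The agent therefore stores a pair $(b_i,Q_i)$ and improves it for $N_{\rm e}$ epochs per round. The pair is never reset, not even between stages.

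Let $\omega=6N\kappa$. We take $N_{\rm m}=\lceil c\,\omega\log\omega\rceil$ and $N_{\rm e}=\lceil c\,\omega^2\log\omega\rceil$, where $c$ is a sufficiently large universal constant.

> **Algorithm 1** (Accelerated EP with local training)
>
> **Input:** $a_0=(0,I)$; each agent sets $b_i=\nabla f_i(0)$ and $Q_i=0$.
>
> For each stage $j=0,1,\dots$, set $a=a_j$ and $x_0=z_0=a$. For $k=0,\dots,K-1$:
>
> 1. The coordinator broadcasts $y_k=(1-\theta)x_k+\theta z_k=:(m,\Sigma)$.
> 2. Each agent runs $N_{\rm e}$ epochs, each consisting of:
>    - $N_{\rm m}$ steps $b_i\leftarrow b_i+\delta\big(m-\operatorname{mean}(p_i^{m,b_i,Q_i})\big)$;
>    - one step $Q_i\leftarrow\operatorname{clip}_{[0,2\kappa]}\big(Q_i+\delta^2(C(p_i^{m,b_i,Q_i})-\Sigma)\big)$.
> 3. The agents transmit $(b_i,Q_i)$. The coordinator substitutes these pairs in (4) to obtain $\hat g_k$.
> 4. The coordinator sets
> $$z_{k+1}=\arg\min_{z\in\mathcal K_a}\big\{50\theta\langle\hat g_k,z\rangle+(1-2\theta)\|z-z_k\|_a^2+3\theta\|z-y_k\|_a^2\big\}$$
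> and $x_{k+1}=(1-\theta)x_k+\theta z_{k+1}$.
>
> The next anchor $a_{j+1}$ is $x_K$ with its covariance clipped to $[1/\kappa,2]$.

Step 4 is a convex quadratic problem over a matrix interval, and it needs no communication. We allow each transmitted pair to be rounded, with errors in $b_i$ and $Q_i$ whose norms sum to at most $\nu\ge0$.

## V. Convergence Analysis

We bound the local and outer dynamics separately, and then close the loop between them.

### A. Contractiveness of local training

Define the local error at $w$ by $e_i(w)=|b_i-b_i(w)|+|Q_i-Q_i(w)|$.

**Proposition 3** (Local training is contractive). *Let $y,y'\in\mathcal W$, and suppose an agent runs step 2 with query $y$. Then*
$$e_i^{\rm after}(y)\le\chi\big(e_i^{\rm before}(y')+|y-y'|\big),\qquad\chi=\frac r{200N}.$$

*Proof.* See Appendix B-A.

### B. Convergence results

**Proposition 4** (Progress in one stage). *Let $\kappa^{-1}I\preceq\Sigma_a\preceq2I$ and $\operatorname{gap}(a)\le\Delta$. Suppose that $|\hat g_l-\nabla G(y_l)|\le r\sqrt\Delta/2$ for all $l<k$. Then $\operatorname{gap}(x_k)\le2\Delta$. If $k=K$, then $\operatorname{gap}(x_K)\le(1-\lambda/4)\Delta$.*

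*Proof.* See Appendix B-B.

We can now state the main result.

**Proposition 5** (Accelerated convergence). *Under Assumption 1, Algorithm 1 satisfies*
$$|a_j-w^*|\le\max\big\{12\kappa\rho\,e^{-\lambda j/8},\ 20N\nu/r\big\}.$$
*If $\nu\le\varepsilon\rho r/(20N)$, it finds an $\varepsilon$-solution in*
$$O\big(\sqrt\kappa\,\log^2(2\kappa)\,\log(\kappa/\varepsilon)\big)$$
*rounds. In each round, an agent performs $O(\omega^3\log^2\omega)$ moment evaluations and sends one vector and one matrix in $\mathcal S$. It suffices to use $O(\log(nN\kappa/\varepsilon))$ bits per entry.*

*Proof.* See Appendix B-C.

### C. Discussion

*1) The role of initialization.* With a reset in every round, the bound on the local error would not tend to zero. With the warm start of [1], that error is driven by $|y_k-y_{k-1}|$. Convergence is therefore exact when $\nu=0$.

*2) Why curvature costs so little.* In (5), curvature replaces a comparison point $w'$ by $w'-R(y_k,w')$. Treating this correction as a gradient error would spoil the acceleration. We instead treat it as a moving target. The trust region limits the speed of $y_k$ in operator norm, and this makes the target move more slowly than the method contracts.

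*3) Limitations.* We assume smooth log-concave factors, exact tilted moments and full participation. The constants and the amount of local work are not optimized, and we make no claim about empirical performance.

## VI. Lower Bound

A *$B$-bit protocol* is any randomized procedure in which the agents' replies have prescribed lengths, totalling at most $B$ bits. The coordinator produces the output. Local computation and broadcasts are unrestricted.

**Proposition 6** (Lower bound). *Let $N\ge2$, $\kappa\ge49$, $\varepsilon\le1/(16\kappa)$ and $\rho\ge\kappa\sqrt n/\varepsilon$. Set*
$$T=1+\Big\lfloor\frac{\sqrt\kappa}{16}\log\frac1\varepsilon\Big\rfloor,$$
*and suppose that $n\ge65\kappa T\log(TB)$. For any block structure, a $B$-bit protocol that returns an $\varepsilon$-solution with probability at least $1/2$ on every instance of Assumption 1 uses at least $T-1$ rounds.*

*Proof.* See Appendix C.

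The condition on $n$ is only logarithmic in $B$. For all large $n$, it therefore covers Algorithm 1 with rounded messages, and any other protocol with polynomial communication. In this regime, Propositions 5 and 6 match up to a factor $O(\log^2\kappa)$.

The hard instances are already hard for finding the mode. In the worst case, then, the EP approximation costs the same number of rounds as a point estimate, up to this factor.

## Appendix A. Proofs of Section IV

We drop the index $i$ when treating one agent, and write $\bar\xi=\xi-\mathbb E\xi$.

### A. A variance inequality

**Lemma 5.** *Let $p\propto e^{-V}$, where $V-\frac12\xi^\top P\xi$ is convex and $P\succ0$. For every vector $v$ and every square matrix $A$, not necessarily symmetric,*
$$\operatorname{Var}(v^\top\bar\xi+\bar\xi^\top A\bar\xi)\le v^\top P^{-1}v+2\operatorname{tr}\big(A^\top P^{-1}A\operatorname{Cov}(p)\big).$$

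*Proof.* By an affine change of variables, take $P=I$ and $\mathbb E\xi=0$. Replacing $\xi$ by $\sqrt{1-t}\,\xi+\sqrt t\,Z$, with $Z$ an independent standard Gaussian, preserves the hypothesis and makes $V$ smooth. By continuity, we may thus assume that $V$ is smooth and $A$ is invertible.

Let $\phi=v^\top\xi+\xi^\top A\xi$ and $S=\mathbb E|A\xi|^2$. Apply Lemma 3 with $M=(A^\top A)^{-1}$. Setting $W=A^{-\top}\nabla^2u\,A^{-1}$, we get
$$\mathbb E(\mathcal Lu)^2\ge\mathbb E|W|^2+\mathbb E|F|^2.$$
Integration by parts gives
$$-\mathbb E[\phi\,\mathcal Lu]=v^\top\mathbb EF+\mathbb E[(F-\mathbb EF)^\top A\xi]+\mathbb E[\xi^\top AF].$$
Since $D(AF)=WA$, Lemma 2 turns the last term into $\mathbb E\operatorname{tr}(WA\tau)$. Moreover, $\tau^2\preceq\tau$ gives $\mathbb E|A\tau|^2\le S$. By Cauchy–Schwarz,
$$|\mathbb E[\phi\,\mathcal Lu]|^2\le(|v|^2+2S)\big(|\mathbb EF|^2+\mathbb E|F-\mathbb EF|^2+\mathbb E|W|^2\big)\le(|v|^2+2S)\,\mathbb E(\mathcal Lu)^2.$$
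The density statement of Lemma 3 completes the proof. ∎

### B. Proof of Lemma 4

For $Q\in\mathcal Q$, the potential $V$ of $p^{m,b,Q}$ satisfies $\delta I\preceq\nabla^2V\preceq3\kappa I$. Note that $\omega=3\kappa/\delta$.

*1) Mean matching.* The Jacobian of the mean with respect to $b$ is the covariance. By Lemma 1, its spectrum lies in $[(3\kappa)^{-1},\delta^{-1}]$. The $b$-step of Algorithm 1 is therefore a $(1-\omega^{-1})$-contraction. Denote its fixed point by $\bar b(m,Q)$, and the corresponding block covariance by $\bar C(m,Q)$.

*2) Two variance bounds.* For $A\in\mathcal S$, we claim that
$$\frac{2|A|^2}{(3\kappa)^2}\le\min_v\operatorname{Var}(\bar\xi^\top A\bar\xi+v^\top\bar\xi)\le\operatorname{Var}(\bar\xi^\top A\bar\xi)\le\frac{2|A|^2}{\delta^2}. \tag{8}$$
The upper bound follows from Lemmas 1 and 5.

For the lower bound, let $\psi=\nabla V^\top A\bar\xi-\operatorname{tr}A$ and $S=\mathbb E|A\bar\xi|^2\ge|A|^2/(3\kappa)$. Integration by parts gives $\mathbb E[\psi\phi]=\mathbb E[\nabla\phi^\top A\bar\xi]$. Hence $\psi$ is centered, and its covariance with $\bar\xi^\top A\bar\xi+v^\top\bar\xi$ is $2S$. Also,
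$$\mathbb E\psi^2=\mathbb E[\bar\xi^\top A\nabla^2V\,A\bar\xi]+|A|^2\le6\kappa S.$$
Cauchy–Schwarz now gives (8).

*3) Covariance matching.* At a point where the mean equals $m$, varying $(m,b,Q)$ changes the log-density, up to a constant, by
$$\phi=(db+Q\,dm)^\top\bar\xi-\tfrac12\bar\xi^\top dQ\,\bar\xi.$$
The mean remains matched when $dm=\operatorname{Cov}(\xi,\phi)$. In that case $\langle A,d\bar C\rangle=\operatorname{Cov}(\bar\xi^\top A\bar\xi,\phi)$.

By Lemma 1 and (8), $\bar b$ and $\bar C$ are therefore $\ell$-Lipschitz for some $1\le\ell\le\omega^{O(1)}$. The same holds for $b\mapsto C(p^{m,b,Q})$, whose derivative is given at every $b$ by $\operatorname{Cov}(\bar\xi^\top A\bar\xi,db^\top\bar\xi)$.

If $dm=0$, then $\phi$ is uncorrelated with all linear functions. Thus $d\bar C=-\mathcal H\,dQ$, where $\mathcal H$ is self-adjoint and $\langle A,\mathcal HA\rangle$ is half the minimum in (8). It follows that
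$$Q\mapsto\operatorname{clip}_{[0,2\kappa]}\big(Q+\delta^2(\bar C(m,Q)-\Sigma)\big) \tag{9}$$
is a $(1-\omega^{-2})$-contraction of $\mathcal Q$. Its fixed point $Q(w)$, and $b(w)=\bar b(m,Q(w))$, are $\omega^{O(1)}$-Lipschitz in $w$.

Being a fixed point of (9) means that $\bar C-\Sigma$ commutes with $Q$, is nonpositive on $\ker Q$, is nonnegative on $\ker(Q-2\kappa I)$, and vanishes on the other eigenspaces. A unit vector $v\in\ker(Q-2\kappa I)$ would satisfy $v^\top\bar Cv\le(2\kappa+\delta)^{-1}<v^\top\Sigma v$, so this kernel is trivial. The fixed point condition is therefore equivalent to (3).

By (3) and Lemma 1, $Q^{1/2}\Sigma Q^{1/2}=Q^{1/2}\bar CQ^{1/2}\preceq I$ and $\Sigma\succeq\bar C\succeq(Q+(L+\delta)I)^{-1}$. These give the bounds on $\Sigma^{-1}-Q$.

*4) Optimality.* Let $\eta$ be a concave quadratic polynomial with Hessian in $\mathcal S$. By the Gibbs variational inequality, every $p'$ feasible in (2) satisfies
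$$\mathbb E_{p'}\tilde f-\mathrm H(p')\ge J(\eta,w):=\mathbb E_{\mathcal N(m,\Sigma)}\eta-\log\int e^{\eta-\tilde f}. \tag{10}$$
By (3), equality holds for $p'=p$ and $\eta=b^\top\bar\xi-\frac12\bar\xi^\top Q\bar\xi$. ∎

### C. Proof of Proposition 1

Fix $w$. Let $p,b,Q,\eta$ be as above, and set $C=C(p)$ and $\Lambda=\Sigma^{-1}-Q\succeq0$.

*1) Upper bound.* Let $Y=\Sigma^{-1/2}U\Sigma^{-1/2}$ and $A=\Sigma^{1/2}(\sqrt{I+Y}-I)\Sigma^{-1/2}$. Then $(I+A)\Sigma(I+A)^\top=\Sigma'$. The law of $m'+(I+A)\bar\xi$ is thus feasible in (2) at $w'$. Its entropy is $\mathrm H(p)+\frac12\log(\det\Sigma'/\det\Sigma)$.

Integration by parts and $CQ=\Sigma Q$ give $\mathbb E\nabla\tilde f=b$ and
$$\mathbb E[\nabla\tilde f^\top A\bar\xi]=\operatorname{tr}(\Lambda A\Sigma)=\tfrac12\operatorname{tr}\big(\Lambda(U-A\Sigma A^\top)\big)\le\tfrac12\operatorname{tr}(\Lambda U).$$
Since $|\sqrt{1+y}-1|\le|y|$, we also have $\mathbb E|A\bar\xi|^2\le\operatorname{tr}(\Sigma Y^2)=\operatorname{tr}(U\Sigma^{-1}U)$.

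By smoothness of $\tilde f$, the increment of $\Phi+\frac12\log\det\Sigma$ from $w$ to $w'$ is therefore at most
$$b^\top(m'-m)+\tfrac12\operatorname{tr}(\Lambda U)+\tfrac{L+\delta}2\big(|m'-m|^2+\operatorname{tr}(U\Sigma^{-1}U)\big).$$
Together with the smooth minorant $J(\eta,\cdot)$, this shows that $\nabla\Phi(w)=(b,-Q/2)$, which proves (4). Summing over the agents, and applying Taylor's theorem to $\frac14(|m|^2+\operatorname{tr}\Sigma)-\frac12\log\det\Sigma$, gives (6).

*2) Convexity.* Let $w_t$ be a geodesic passing through $w$ at $t=0$. Set $X=\frac12\dot\Sigma\Sigma^{-1}$, so that $\dot\Sigma=2\Sigma X^\top$ and $\ddot\Sigma=4X\Sigma X^\top$. Define
$$\phi=\bar\xi^\top Q(\dot m+X\bar\xi),\qquad \eta_t=\eta+t\phi-\tfrac{t^2}2\,\bar\xi^\top X^\top QX\bar\xi.$$
The Hessian of $\eta_t$ is $-(I-tX)^\top Q(I-tX)\preceq0$. By (10), $J(\eta_t,w_t)\le\Phi(w_t)$, with equality at $t=0$.

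Write $\alpha=\dot m^\top Q\dot m$, $s_\Sigma=\operatorname{tr}(QX\Sigma X^\top)$ and $s_C=\operatorname{tr}(QXCX^\top)\le s_\Sigma$. Differentiation gives
$$\frac{d^2}{dt^2}J(\eta_t,w_t)\Big|_{t=0}=-(\alpha+2s_\Sigma)+2(\alpha+2s_\Sigma)-s_\Sigma+s_C-\operatorname{Var}_p\phi.$$
Apply Lemma 5 with $P=Q+\delta I$. Since $QP^{-1}Q\preceq Q$, it yields $\operatorname{Var}_p\phi\le\alpha+2s_C$. The second derivative is thus at least $s_\Sigma-s_C\ge0$.

At every point, the continuous function $\Phi(w_t)$ is touched from below by a smooth function whose second derivative there is nonnegative. Hence it is convex. Its tangent inequality, together with the properties in Section II-B, gives the convexity of $G$ and (5).

*3) Clipping.* By (4) and Lemma 4,
$$\tfrac12I-\Sigma^{-1}\preceq2\nabla_\Sigma G\preceq\kappa I-\Sigma^{-1}.$$
So $G$ does not increase when an eigenvalue below $1/\kappa$ is raised, or one above $2$ is lowered. ∎

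### D. Proof of Proposition 2

Write the cavities of Definition 1 as $c_i\propto\exp(\hat b_i^\top\bar\xi-\frac12\bar\xi^\top\hat Q_i\bar\xi)$. Its second condition becomes
$$m+\sum_i\hat b_i=0,\qquad\Sigma^{-1}=I+\sum_i(\Sigma^{-1}-\hat Q_i). \tag{11}$$
With $b_i=\hat b_i+\delta m$ and $Q_i=\hat Q_i-\delta I$, these equations say that (4) vanishes.

At an EP fixed point, Lemma 1 gives $0\preceq\Sigma^{-1}-\hat Q_i\preceq LI$. Hence $I\preceq\hat Q_i\preceq\Sigma^{-1}\preceq\kappa I$. By Lemma 4, the fixed point is a stationary point of $G$. By (5), there is at most one such point.

Conversely, (5) shows that $G$ is coercive in $m$, so it has a minimizer on $\mathcal W$. By clipping, we can choose the minimizer in the interior, where it is stationary. Then
$$Q_i=\tfrac12I+\sum_{j\ne i}(\Sigma^{-1}-Q_j)\succ0.$$
Condition (3) now forces $C(p_i)=\Sigma$, so the minimizer is an EP fixed point.

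On $\mathcal W$, (1) gives $\operatorname{tr}R\ge|U|^2/6$. Thus (5) at $w^*$ implies (7).

Finally, $\hat b_i=\mathbb E_{p_i}\nabla f_i$ is within $L\sqrt n$ of $\nabla f_i(m^*)$. By (11), $|m^*+\sum_i\nabla f_i(m^*)|\le\kappa\sqrt n$. Since $-\log\pi$ is $1$-strongly convex, this bounds the distance to the mode. ∎

## Appendix B. Proofs of Section V

### A. Proof of Proposition 3

Let $e_Q=|Q-Q(y)|$, $e_b=|b-\bar b(m,Q)|$ and $\chi_0=(1-\omega^{-1})^{N_{\rm m}}$. By Appendix A-B, one epoch gives
$$e_Q^+\le(1-\omega^{-2})e_Q+\ell\chi_0e_b,\qquad e_b^+\le\chi_0e_b+\ell(e_Q+e_Q^+).$$
As in [1, Proposition 1], we obtain a two-dimensional comparison system:
$$\begin{bmatrix}e_Q^+\\e_b^+\end{bmatrix}\le\begin{bmatrix}1-\omega^{-2}&\ell\chi_0\\2\ell&2\ell^2\chi_0\end{bmatrix}\begin{bmatrix}e_Q\\e_b\end{bmatrix}.$$

For large $c$ we have $\chi_0\le1/(16\ell^2\omega^2)$. The quantity $e_Q+e_b/(4\ell\omega^2)$ then contracts by the factor $1-1/(2\omega^2)$ in each epoch. It is equivalent to $e(y)$ up to factors $\omega^{O(1)}$. Since the exact pair is $\omega^{O(1)}$-Lipschitz in the query,
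$$e^{\rm after}(y)\le\omega^{O(1)}\exp\big(-N_{\rm e}/(2\omega^2)\big)\big(e^{\rm before}(y')+|y-y'|\big).$$
As $200N/r\le\omega^{O(1)}$, a large universal $c$ proves the claim. ∎

### B. Proof of Proposition 4

We drop the subscript $a$ from the norms. Note that $r\le1/100$, $\theta\le1/10$ and $|\cdot|\le\sqrt2\,\|\cdot\|$.

*1) Estimates near the anchor.* The set $\{[w-a]\le1/10\}$ lies in $\mathcal W$. On this set, (6) gives
$$G(w')\le G(w)+\langle\nabla G(w),w'-w\rangle+\kappa\|w'-w\|^2. \tag{12}$$
For $w,w'\in\mathcal K_a$, formula (1) shows that the last term of (5) is at least $\|w'-w\|^2/10$.

For points of $\mathcal K_a$, we also have
$$\|R(w,w')\|\le[w'-w]\,\|w'-w\|,\qquad[R(w,w')]\le[w'-w]^2, \tag{13}$$
$$\|R(y',w)-R(y,w)\|\le2r\|y'-y\|+[y'-y]\,\|w-y\|. \tag{14}$$
To see this, multiply all matrices on both sides by $\Sigma_a^{-1/2}$. Formula (1) keeps its form, and the inverses in it have operator norm at most $1/(1-r)$. The norm becomes $\|Y\|=|\Sigma_a^{1/2}Y|$, which satisfies $\|YY'\|\le\|Y\|\,\|Y'\|_{\rm op}$ for all matrices. This proves (13).

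For (14), let $Z$ be the covariance part of $y'-y$. Write the two integrands in (1) as $tUPU$ and $tU'P'U'$. Then $U'=U-Z$ and
$$U'P'U'-UPU=-ZP'U'-(1-t)UP'ZPU'-UPZ.$$
Bound the first factor of each term in $\|\cdot\|$, and the other factors in operator norm. Using $\|U'\|_{\rm op}\le2r$ and integrating gives (14).

*2) The moving target.* Let $w^\circ$ be the point at time $\lambda$ on the geodesic from $a$ to $w^*$. The eigenvalues of $\Sigma_a^{-1}\Sigma^*$ lie in $[e^{-D},e^D]$, so $[w^\circ-a]\le e^{r/4}-1\le r/2$.

Set $\Gamma=G(a)-G(w^\circ)$. Along this geodesic, $G$ is convex and nonincreasing. Convexity, and (5) applied from $w^\circ$ to $a$, give
$$\Gamma\ge\lambda\operatorname{gap}(a),\qquad\Gamma\ge\|a-w^\circ\|^2/10. \tag{15}$$
Define
$$u_k=w^\circ-R(y_k,w^\circ),\qquad\mathcal E_k=50\big(G(x_k)-G(w^\circ)\big)+\|z_k-u_k\|^2.$$
By (13), $u_k\in\mathcal K_a$ and $\|u_k-y_k\|\le1.02\,\|w^\circ-y_k\|$. In particular, (15) gives $\mathcal E_0\le61\Gamma$.

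*3) One iteration.* We omit the index $k$ and mark the next iterate by $+$. Put
$$g=\nabla G(y),\quad\zeta=\|z-u\|,\quad\zeta'=\|z^+-u\|,\quad d=\|y-w^\circ\|,\quad s^2=\zeta^2+\zeta'^2+d^2.$$
Since $x^+-y=\theta(z^+-z)$ and $\kappa\theta^2=1/100$, (12) gives
$$\begin{aligned}G(x^+)\le{}&(1-\theta)\big(G(y)+\langle g,x-y\rangle\big)+\theta\big(G(y)+\langle g,u-y\rangle\big)\\&+\theta\langle g,z^+-u\rangle+\|z^+-z\|^2/100.\end{aligned}$$
By (5),
$$G(y)+\langle g,x-y\rangle\le G(x)+\langle g,R(y,x)\rangle,\qquad G(y)+\langle g,u-y\rangle\le G(w^\circ)-d^2/10.$$
Comparing the minimizer $z^+$ with the feasible point $u$ gives
$$50\theta\langle\hat g,z^+-u\rangle+(1-2\theta)\|z^+-z\|^2+(1+\theta)\zeta'^2\le(1-2\theta)\zeta^2+3\theta(1.02d)^2.$$
The gradient error satisfies $|\langle\hat g-g,z^+-u\rangle|\le r\sqrt\Delta\,s$. Combining these inequalities,
$$\begin{aligned}50\big(G(x^+)-G(w^\circ)\big)+\zeta'^2\le{}&(1-\theta)\mathcal E-\theta s^2\\&+50(1-\theta)\langle g,R(y,x)\rangle+50\theta r\sqrt\Delta\,s.\end{aligned} \tag{16}$$
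The last term is at most $\theta s^2/4+2500\,\theta r^2\Delta$.

*4) The curvature term.* We have $y-x=\theta(z-x)=\frac\theta{1-\theta}(z-y)$. Thus $[x-y]\le2r\theta$ and $\|x-y\|\le2\theta s$, so that $\kappa\|x-y\|^2\le s^2/25$.

Apply (12) from $x$ to both $y$ and $2x-y$, and add. Since $\operatorname{gap}(2x-y)\ge0$,
$$\operatorname{gap}(y)\le2\operatorname{gap}(x)+2s^2/25.$$

Let $R=R(y,x)$ and $t=1/(50r^2\theta)$. By (13), $[tR]\le4\theta/50$, so (12) applies from $y$ to $y-tR$. It gives
$$\langle g,R\rangle\le\operatorname{gap}(y)/t+\kappa t\|R\|^2.$$
Using $\|R\|\le2r\theta\|x-y\|$, we conclude that
$$50\langle g,R\rangle\le5000\,r^2\theta\operatorname{gap}(x)+0.18\,\theta s^2. \tag{17}$$

*5) Motion of the target.* The updates imply
$$y^+-y=\theta(1-\theta)(z^+-x)+\theta(z^+-z)=\theta(2-\theta)(z^+-y)-\theta(1-\theta)(z-y).$$
Hence $[y^+-y]\le4r\theta$ and $\|y^+-y\|\le\theta(2\zeta'+\zeta+3.06d)$. By (14), $\|u^+-u\|\le12r\theta s$. Therefore
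$$\|z^+-u^+\|^2\le\zeta'^2+25r\theta s^2\le\zeta'^2+\theta s^2/4. \tag{18}$$

*6) Conclusion.* Insert (17) and (18) in (16). The coefficients of $\theta s^2$ sum to $-1+0.25+0.18+0.25<0$. Also, $\operatorname{gap}(x)\le\mathcal E/50+\Delta$. With $\theta'=\theta(1-100r^2)\ge0.99\,\theta$, we obtain
$$\mathcal E^+\le(1-\theta')\mathcal E+7500\,\theta r^2\Delta.$$
Iterating gives
$$G(x_k)-G(w^\circ)\le1.22(1-\theta')^k\,\Gamma+152r^2\Delta.$$
Our parameters satisfy $152r^2\le\lambda/4$. Since $\Gamma\le\Delta$ and $\operatorname{gap}(w^\circ)=\operatorname{gap}(a)-\Gamma$, it follows that $\operatorname{gap}(x_k)\le2\Delta$.

For $k=K$, the coefficient of $\Gamma$ is at most $1.22e^{-0.99}<1/2$. By (15),
$$\operatorname{gap}(x_K)\le(1-\lambda/2)\operatorname{gap}(a)+\lambda\Delta/4\le(1-\lambda/4)\Delta.\qquad∎$$

### C. Proof of Proposition 5

Let
$$\Delta_j=\max\{5\kappa^2\rho^2(1-\lambda/4)^j,\ (4N\nu/r)^2\}.$$
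We prove by induction over the rounds that, throughout stage $j$,
$$\operatorname{gap}(a_j)\le\Delta_j,\qquad|y_k-w^*|\le22\sqrt{\Delta_j},\qquad e_i^{\rm after}(y_k)\le\frac{r\sqrt{\Delta_j}}{4N}. \tag{19}$$

*1) Initialization.* The mode of $\pi$ has norm at most $\rho$. By Proposition 2, $|a_0-w^*|^2\le5\rho^2$. Applying (6) at $w^*$ gives $\operatorname{gap}(a_0)\le\Delta_0$.

Moreover, $|b_i(a_0)-\nabla f_i(0)|\le L\sqrt n$ and $0\preceq Q_i(a_0)\preceq I$. The initial local error is thus at most $\kappa\sqrt n\le\sqrt{\Delta_0}$. Proposition 3 with $y'=y=a_0$ gives (19) in the first round.

*2) Induction step.* Suppose (19) holds in all earlier rounds. In each such round, the error in (4), including rounding, is at most $r\sqrt{\Delta}/2$, where $\Delta$ is the bound for that round's stage. Proposition 4 therefore applies.

At a new stage, it gives $\operatorname{gap}(a_j)\le\Delta_j$, because clipping does not increase $G$. Within the stage, it gives $\operatorname{gap}(x_l)\le2\Delta_j$ for all $l\le k$.

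Now $y_0=x_0$, and $y_k=x_k+(1-\theta)(x_k-x_{k-1})$ for $k\ge1$. By (7), $|y_k-w^*|\le15\sqrt{2\Delta_j}\le22\sqrt{\Delta_j}$.

Let $y'$ be the previous query, possibly from the previous stage. Since $\Delta_{j-1}\le1.01\Delta_j$,
$$e_i^{\rm before}(y')+|y_k-y'|\le50\sqrt{\Delta_j}.$$
Proposition 3 gives the last bound in (19), which closes the induction.

*3) Complexity.* By (7), $|a_j-w^*|\le5\sqrt{\Delta_j}$, which is the stated bound. It suffices to run $\lceil8\lambda^{-1}\log(12\kappa/\varepsilon)\rceil$ stages of $K$ rounds each.

Take $\nu=\varepsilon\rho r/(20N)$. By (19) and the identity $b_i(y)=\mathbb E\nabla\tilde f_i$, all transmitted entries are $O(\kappa^2\rho)$. Rounding each of them to precision $\nu/(2n)$ gives the bit count. ∎

## Appendix C. Proofs of Section VI

### A. Proof of Proposition 6

*1) The instances.* Let $L_0=(\kappa-1)/3\ge16$, $M=64T^6B^2$ and $d=\lfloor16L_0\log M\rfloor+1$. The hypothesis on $n$ gives $n\ge Td$. We use $T$ disjoint groups of coordinates $\xi_1,\dots,\xi_T\in\mathbb R^d$, unrelated to the blocks of $\mathcal S$.

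By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_M\in\mathbb R^d$ with $|v_j^\top v_{j'}|\le1/(2\sqrt{L_0})$ for $j\ne j'$. Define
$$\alpha_t=(1-2/\sqrt{L_0})^{t-1},\qquad\beta_t=\sum_{s=t+1}^T\alpha_s,\qquad\gamma_t=\alpha_t-\alpha_{t+1}-2\beta_t/L_0.$$
Then $\beta_0\le\sqrt{L_0}/2$. For $1\le t<T$, we have $\beta_t\le\alpha_t\sqrt{L_0}/2$, and hence $\gamma_t\ge\alpha_t/\sqrt{L_0}$.

Draw independent uniform maps $\sigma_1,\dots,\sigma_{T-1}$ from $\{1,\dots,M\}$ to itself. Set $j_1=1$ and $j_{t+1}=\sigma_t(j_t)$. Define
$$\mathcal C_t=\{\xi:\ v_j^\top\xi_t-v_{\sigma_t(j)}^\top\xi_{t+1}\le\gamma_t\ \text{ for all }j\},$$
$$f_{\rm A}=\frac{L_0}2\sum_{t\text{ odd}}\operatorname{dist}^2(\xi,\mathcal C_t)-\beta_0v_1^\top\xi_1,\qquad f_{\rm B}=\frac{L_0}2\sum_{t\text{ even}}\operatorname{dist}^2(\xi,\mathcal C_t).$$
The terms of each sum involve disjoint coordinates. Both functions are therefore convex with $L_0$-Lipschitz gradient.

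*2) The mode encodes $j_T$.* Let $\xi^\sharp$ have components $\alpha_tv_{j_t}$, and be zero on unused coordinates. Project it onto the half-space of $\mathcal C_t$ with index $j_t$. The two affected coefficients become $\alpha_t-\beta_t/L_0$ and $\alpha_{t+1}+\beta_t/L_0$, and both lie in $[0,\alpha_t]$.

By near-orthogonality, the left side of every other constraint is then at most $\alpha_t/\sqrt{L_0}\le\gamma_t$. This point is thus also the projection onto $\mathcal C_t$.

The gradient of the $t$-th distance term at $\xi^\sharp$ is consequently $\beta_t(v_{j_t},-v_{j_{t+1}})$. Since $\alpha_t+\beta_t-\beta_{t-1}=0$, the point $\xi^\sharp$ minimizes $\frac12|\xi|^2+f_{\rm A}+f_{\rm B}$.

Let $\mu=\rho/\sqrt\kappa$, and replace each function $f$ by $\mu^2f(\cdot/\mu)$. Split the agents into two teams of size at least $N/3$. Each team divides one of the functions equally among its members. Assumption 1 then holds, and the mode is $\mu\xi^\sharp$.

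By Proposition 2, the mean of an $\varepsilon$-solution is within $2\varepsilon\rho$ of the mode. Furthermore,
$$\alpha_T\ge e^{-8(T-1)/\sqrt\kappa}\ge\sqrt\varepsilon\ge4\varepsilon\sqrt\kappa,$$
so $2\varepsilon\rho\le\mu\alpha_T/2$. Distinct vectors $v_j$ are more than $1$ apart. An $\varepsilon$-solution therefore determines $j_T$.

*3) Finding $j_T$ takes $T-1$ rounds.* We follow the pointer-chasing argument of [15]. Fix the randomness of the protocol. Let $\mathcal T_t$ consist of all replies in the first $t$ rounds, together with $j_1,\dots,j_{t+1}$. Each new item is a function of earlier items and of one team's input. The two inputs thus remain conditionally independent.

Let $\epsilon_t$ be the expected total variation distance between the uniform law and the law of $j_{t+2}$ given $\mathcal T_t$. Then $\epsilon_0=0$.

Let $Y$ be the round-$t$ replies of the team that owns $\sigma_{t+1}$. Let $h_j\in[0,1]$ be the distance from uniform of $\sigma_{t+1}(j)$ given $(\mathcal T_{t-1},Y)$. The pointer $j_{t+1}$ and the remaining round-$t$ replies are determined by $\mathcal T_{t-1}$ and the other team's input. By conditional independence, they reveal nothing more about $\sigma_{t+1}$, and $Y$ reveals nothing about $j_{t+1}$. Hence
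$$\epsilon_t=\mathbb Eh_{j_{t+1}}\le\epsilon_{t-1}+\frac1M\sum_j\mathbb Eh_j\le\epsilon_{t-1}+\sqrt{\frac{B+T\log M}{2M}}.$$
The last step uses Pinsker's inequality and the independence of the entries of $\sigma_{t+1}$. It also uses that $(\mathcal T_{t-1},Y)$ has entropy at most $B+T\log M$.

After $T-2$ rounds, the coordinator guesses $j_T$ with probability at most $1/M+\epsilon_{T-2}$. Since $\log M\le\sqrt M$, this is at most $1/64+\sqrt{9/128}<1/2$. Averaging over the randomness of the protocol completes the proof. ∎
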